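# Provable Linear Identifiability of Nonlinear CCA without Canonical Dominance or Dimension Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear canonical correlation analysis (CCA) is known to recover Gaussian latent factors from unknown nonlinear views when the weakest canonical correlation exceeds the square of the strongest. When this inequality is reversed, CCA prefers polynomials of strong factors to weak factors. We show that a change of objective removes the restriction entirely. We score the whitened cross-covariance by a log-determinant and subtract the negentropy of each representation with weight $\lambda$. For two views and $\lambda\ge1$, every population maximizer consists of the leading canonical variates, at every width and for every spectrum. Any surplus coordinates are independent noise. The result comes with a dimension-free stability bound, and it yields an exact finite-width intersection filter for any number of views with unknown ranks. The proof rests on a new inequality between entropy and Gaussian correlation. Both ingredients of the objective are sharp: every weight $\lambda<1$ fails, and so does every increasing spectral score that grows more slowly than the logarithm, even with exactly Gaussian representations.

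## 1 Introduction

Many self-supervised methods align representations of paired views and normalize them to prevent collapse. A single nonlinear mixture does not determine its sources (Hyvärinen and Pajunen, 1999), so it matters when such multi-view objectives undo the mixing.

For Gaussian latents, Han et al. (2026a,b) analyze this question through the Hermite spectrum of CCA. Their finite-width guarantees require *first-order canonical dominance*: the canonical correlations $t_1\ge\dots\ge t_r>0$ must satisfy $t_r>t_1^2$. This already fails for $(t_1,t_2)=(0.9,0.8)$. There, CCA of width two returns the first factor and its centered square, and it loses the second factor. The guarantees also require the width to be at least $r$, and surplus coordinates fill with higher Hermite polynomials. The multi-view theorem is proved at infinite width, where it asserts that a matrix selecting the shared subspace exists.

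We ask whether one correlation objective can recover the leading factors linearly, with no condition on the spectrum and no knowledge of the latent dimension. Requiring Gaussian outputs is a natural attempt, because it excludes the pair formed by a factor and its square. It is not enough, since one strong factor can be wound along a spiral to fill two Gaussian coordinates. We show that all such constructions obey a conservation law. If both representations are standard Gaussian and have canonical correlations $\sigma_1\ge\sigma_2\ge\cdots$, then

$$\prod_{l\le m}(1-\sigma_l)\ \ge\ \prod_{l\le m}(1-t_l)\qquad\text{for every }m. \tag{1}$$

A nonlinear encoder can raise a weak correlation only by lowering stronger ones, and a log-determinant objective never rewards that exchange.

Our contributions are the following.

- We prove an entropy–determinant inequality with an explicit remainder, which contains (1) (Theorem 5.1).
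- We deduce two-view linear identifiability at every width and for every spectrum, with squared error linear in the optimality gap (Theorem 5.2).
- We obtain the jointly correlated subspaces of $N$ views at finite width, under arbitrary loadings, with a selector computed from the representations (Theorem 5.3).
- We show that the penalty weight and the logarithmic growth of the objective cannot be reduced (Theorems 6.1 and 6.2).

## 2 Related Work

**Identifiability from Multiple Views.** Alignment with an entropy term (Wang and Isola, 2020) identifies exactly shared content up to an invertible map (von Kügelgen et al., 2021; Yao et al., 2024). Contrastive learning gives linear or coordinate-wise identifiability when its critic can represent the true conditional law (Zimmermann et al., 2021; Matthes et al., 2023). These arguments use a representation that retains all shared information. Our main case is a representation too narrow to do so linearly.

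**Identifiability of Nonlinear CCA.** Han et al. (2026a) prove affine identifiability for two views under dominance and matched dimensions. Han et al. (2026b) introduce the multi-view model and the subspaces studied here. Klindt et al. (2026) prove linear identifiability for the Gaussian-regularized alignment of LeJEPA (Balestriero and LeCun, 2025) under isotropic Gaussian transitions. Higher harmonics can also be removed sequentially, by excluding functions of the features already extracted (Sprekeler et al., 2014; Blau and Michaeli, 2017). We study the global maximizers of a single joint objective.

**Determinants and Information.** The determinant criterion is classical (Kettenring, 1971). For Gaussian marginals it gives a lower bound on mutual information (Cardoso, 2003), and Painsky and Tishby (2018) maximize that bound over Gaussianizing transformations. Combined with data processing, this observation gives our optimal value for exactly Gaussian outputs when the width is at least $r$. It does not give the value at smaller widths, because even a scalar measurable code can retain all the mutual information. The Gaussian information bottleneck (Chechik et al., 2005) has linear solutions, but it limits the rate and leaves the dimension free. The case $m=1$ of (1) is the classical maximal correlation theorem (Lancaster, 1958). To our knowledge, the cases $1<m<r$ and the resulting identifiability theorems are new.

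## 3 Problem Formulation

**Multi-view Generative Process.** We use the model of Han et al. (2026b). There are $N\ge2$ views,

$$x_i=g_i(s_i),\qquad s_i=A_ic+\epsilon_i,\qquad i\in[N]. \tag{2}$$

**Assumption 1 (Latent Prior and Mixing).** The vectors $c,\epsilon_1,\dots,\epsilon_N$ are independent, finite-dimensional and standard Gaussian. Each $g_i$ is an injective Borel map into a Euclidean space.

The matrices $A_i$ are arbitrary. In particular, different views may see different parts of $c$.

**Encoders.** An encoder of width $k$ is a Borel map $z_i=f_i(x_i,\omega_i)\in\mathbb R^k$. The seeds $\omega_i$ are independent sequences of i.i.d. standard normal variables, independent of the data. An encoder may ignore its seed, so all bounds below cover deterministic encoders. Seeds ensure that the optimum is attained when $k$ exceeds the dimension of a source.

An encoder is *whitened* if $\mathbb Ez_i=0$ and $\operatorname{Cov}(z_i)=I_k$. Its *negentropy* is

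$$\mathcal D(z_i)=\mathrm{KL}\big(\operatorname{law}(z_i)\,\|\,\gamma_k\big)=\tfrac k2\log(2\pi e)-H(z_i)\in[0,\infty].$$

Here $\gamma_k$ is the standard Gaussian law and $H$ is differential entropy, equal to $-\infty$ if there is no density.

**Learning Objective.** Write $\Sigma_{ij}=\operatorname{Cov}(z_i,z_j)$. Han et al. (2026b) maximize $\sum_{i<j}\|\Sigma_{ij}\|_*$ over whitened encoders. Under the same whitening constraint, we maximize

$$J=\sum_{i<j}J_{ij},\qquad J_{ij}=-\log\det\big(I-\Sigma_{ij}\Sigma_{ij}^\top\big)-\lambda\big(\mathcal D(z_i)+\mathcal D(z_j)\big). \tag{3}$$

We allow $\lambda\in[0,\infty]$, with $0\cdot\infty=0$. The choice $\lambda=\infty$ requires each representation to be standard Gaussian. It does not require the representations to be jointly Gaussian across views.

## 4 Preliminaries

**Notations.** For a sequence $u$, we write $u_{\le d}=(u_1,\dots,u_d)$ and $u_{>d}$ for the remaining entries. For a multi-index $n$, we write $|n|=\sum_ln_l$ and $t^n=\prod_lt_l^{n_l}$. We put $\Lambda(\sigma)=-\log(1-\sigma)$.

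### 4.1 Correlated Subspaces

Let $\bar s_i=(A_iA_i^\top+I)^{-1/2}s_i$ be the whitened source, and let $R_{ij}=\operatorname{Cov}(\bar s_i,\bar s_j)$. Define

$$\mathcal U_{i|j}=\operatorname{col}(R_{ij}),\qquad \mathcal U_i^{\rm mv}=\bigcap_{j\ne i}\mathcal U_{i|j},\qquad \mathcal V_i=\sum_{j\ne i}\mathcal U_{i|j}.$$

The first two are the pairwise and jointly correlated subspaces of Han et al. (2026b). The third contains everything that view $i$ shares with any other view.

### 4.2 Canonical Coordinates

Fix $i\ne j$ and a singular value decomposition $R_{ij}=UTV^\top$. Let $r$ be the rank and $1>t_1\ge\dots\ge t_r>0$ the nonzero singular values. Set $t_l=0$ for $l>r$.

Let $u$ be the sequence $U^\top\bar s_i$ followed by $\omega_i$, and let $v$ be $V^\top\bar s_j$ followed by $\omega_j$. The pairs $(u_l,v_l)$ are independent and standard bivariate normal, with correlations $t_l$. An injective Borel map has a Borel inverse on its range. Hence the encoders of the two views are exactly the Borel functions of $u$ and of $v$.

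The *maximal correlation* of a pair $(\xi,\zeta)$ is the supremum of $\operatorname{Corr}(a(\xi),b(\zeta))$ over nonconstant square-integrable functions. For $(u_{>d},v_{>d})$ it equals $t_{d+1}$. In particular, the singular values of $\Sigma_{ij}$ satisfy $t_1\ge\sigma_1\ge\dots\ge\sigma_k\ge0$ for all whitened encoders.

## 5 Theory

### 5.1 An Entropy–Determinant Inequality

The Hermite mode with index $n$ has cross-view correlation $t^n$. We compare this spectrum with an auxiliary one in which the $m$th correlation has been shifted to zero.

**Lemma 1 (Spectral Shift).** Let $1>t_1\ge\dots\ge t_m=\dots=t_d\ge0$. Put $\mu=1-t_m$ and $\tau_l=(t_l-t_m)/\mu$. Then $1-t^n=\mu(1-\tau^n)$ if $|n|=1$, and

$$1-t^n\ \ge\ \mu(1-\tau^n)+t_m(1-t_1)^2\qquad\text{if }|n|\ge2.$$

A Gaussian channel with squared correlations $\tau_l$ transmits nothing about coordinates $m,m+1,\dots$. Data processing through this auxiliary channel therefore involves only the leading factors. The lemma transfers the resulting bound to the true channel, with no loss on linear functions of those factors.

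**Theorem 5.1 (Entropy–Determinant Inequality).** Let $1\le m\le d$, and let $(u_l,v_l)_{l\le d}$ be independent standard bivariate normal pairs with correlations as in Lemma 1. Let $(\xi,\zeta)$ be any pair of random elements, independent of these pairs, with maximal correlation at most $\beta$, where $0\le\beta\le t_m$.

Let $y=f(u_{\le d},\xi)$ and $y'=f'(v_{\le d},\zeta)$ be centered, square-integrable vectors in $\mathbb R^m$ with finite entropy. Denote their residuals after linear regression by

$$\tilde y=y-\operatorname{Cov}(y,u_{\le d})\,u_{\le d},\qquad \tilde y'=y'-\operatorname{Cov}(y',v_{\le d})\,v_{\le d}.$$

Then $M=\frac12\operatorname{Cov}(y-y')$ is positive definite and, with $\kappa=(t_m-\beta)(1-t_1)^2$,

$$\begin{aligned}\log\det M\ \ge\ &\sum_{l\le m}\log(1-t_l)+H(y)+H(y')-m\log(2\pi e)\\&+\frac\kappa2\operatorname{tr}\Big[M^{-1}\big(\operatorname{Cov}\tilde y+\operatorname{Cov}\tilde y'\big)\Big].\end{aligned} \tag{4}$$

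Equality holds for $y=u_{\le m}$ and $y'=v_{\le m}$. The maps $f$ and $f'$ need not be continuous or injective.

**Corollary 1 (Majorization of Canonical Correlations).** Under Assumption 1, all whitened encoders of width $k$ satisfy

$$\sum_{l\le m}\Lambda(\sigma_l)\ \le\ \sum_{l\le m}\Lambda(t_l)+\mathcal D(z_i)+\mathcal D(z_j),\qquad m=1,\dots,k.$$

For Gaussian representations this is (1).

### 5.2 Subspace Identifiability

**Theorem 5.2 (Two-view Identifiability at Every Width).** Suppose Assumption 1 holds, $r\ge1$, $k\ge1$ and $\lambda\in[1,\infty]$. Put $q=\min(k,r)$, and let $d$ be the last index with $t_d=t_q$.

1. The maximum of $J_{ij}$ over whitened encoders is $J^\star=-\sum_{l\le k}\log(1-t_l^2)$.

2. Consider any whitened encoders with $\delta=J^\star-J_{ij}<\infty$. Let the rows of $L_i,L_j\in\mathbb R^{q\times k}$ be the leading left and right singular vectors of $\Sigma_{ij}$. There are $O_i,O_j\in\mathbb R^{q\times d}$ with orthonormal rows such that
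$$\mathbb E\|L_iz_i-O_iu_{\le d}\|^2+\mathbb E\|L_jz_j-O_jv_{\le d}\|^2\le C\delta,\qquad C=\frac{16}{t_q(t_q-t_{d+1})(1-t_1)^3}. \tag{5}$$
Moreover, $\mathcal D(z_i)+\mathcal D(z_j)\le2\delta/(1-t_1)$.

3. At every maximizer the following hold, and symmetrically for view $j$.
   - If $k\le r$, then $z_i$ is a linear function of $u_{\le d}$. If also $t_k>t_{k+1}$, it is an orthogonal transform of $u_{\le k}$.
   - If $k>r$, then $z_i$ is an orthogonal transform of $(u_{\le r},\nu_i)$, where $\nu_i\sim\gamma_{k-r}$ is independent of $(u_{\le r},x_j,\omega_j)$.

The constant $C$ is finite for every spectrum. It involves neither the dimensions nor the mixing maps.

**Remark 1 (Non-Gaussian Nuisance).** Only the retained factors need to be Gaussian. For $k\le r$, one may replace $(u_{>k},v_{>k})$ by any pair that is independent of the retained factors and has maximal correlation $\beta<t_k$. The proof then applies with $d=k$ and with $\beta$ in place of $t_{d+1}$. This uses the fact that the maximal correlation of a product of independent pairs is the largest of their maximal correlations (Witsenhausen, 1975).

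**Theorem 5.3 (Finite-width Multi-view Identifiability).** Suppose Assumption 1 holds, $\lambda\in[1,\infty]$ and $k\ge\max_i\operatorname{rank}A_i$. Let the columns of $V_i$ and $U_i^{\rm mv}$ be orthonormal bases of $\mathcal V_i$ and $\mathcal U_i^{\rm mv}$. Then $J$ has a maximizer, and every maximizer has the following properties.

1. For each $i$ there is an orthogonal matrix $Q_i$ with
$$z_i=Q_i\begin{pmatrix}V_i^\top\bar s_i\\ \nu_i\end{pmatrix}.$$
Here $\nu_i$ is standard Gaussian and independent of the collection formed by $V_i^\top\bar s_i$ and all other views and their seeds.

2. The matrices $\Sigma_{ij}$ and $R_{ij}$ have the same nonzero singular values, and hence the same rank.

3. Let the rows of $L_i$ be any orthonormal basis of $\bigcap_{j\ne i}\operatorname{col}(\Sigma_{ij})$. Then $L_iz_i=O_i(U_i^{\rm mv})^\top\bar s_i$ for an orthogonal matrix $O_i$.

Thus an upper bound on the latent dimension suffices to find all pairwise ranks and the jointly correlated subspaces. For smaller widths, each view can be compared with the others as a group.

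**Corollary 2 (One View against the Rest).** Suppose Assumption 1 holds, $\lambda\ge1$ and $k\le\dim\mathcal V_i$. Maximize the two-view objective between $x_i$ and $x_{-i}=(x_j)_{j\ne i}$. At every maximizer, $z_i$ is linear in the leading canonical variates of $s_i$ against $s_{-i}$, as in Theorem 5.2.

### 5.3 Approximate Gaussianity and Unwhitened Encoders

The bound (5) holds uniformly over encoders, so it also applies to encoders fitted to data. It has a version in which Gaussianity is controlled only in Wasserstein distance, so that the negentropy may be infinite.

**Corollary 3 (Wasserstein Stability).** In the setting of Theorem 5.2, let $z_i,z_j$ be whitened, with laws within $W_2$-distance $\eta$ of $\gamma_k$. Put $\delta_0=J^\star+\log\det(I-\Sigma_{ij}\Sigma_{ij}^\top)$. There are $L_i\in\mathbb R^{q\times k}$ and $O_i\in\mathbb R^{q\times d}$ with orthonormal rows such that

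$$\|L_iz_i-O_iu_{\le d}\|_{L^2}\le\eta+\sqrt{C\Big(\delta_0+\frac{2\sqrt k\,\eta}{1-t_1}\Big)}.$$

The same bound holds for view $j$.

Theorem 5.1 also determines the minimizers of the alignment–entropy loss in Euclidean space.

**Corollary 4 (Alignment with Entropy).** Suppose Assumption 1 holds, $k\le r$, $t_k>t_{k+1}$ and $\theta>0$. Over all square-integrable encoders, with no whitening, the loss

$$\mathbb E\|z_i-z_j\|^2-\theta\big(H(z_i)+H(z_j)\big)$$

has a minimizer. At every minimizer, $z_i$ and $z_j$ are invertible affine functions of $u_{\le k}$ and $v_{\le k}$.

The supplementary material contains the proofs.

## 6 Ablations of the Objective

We test the two ingredients of (3) by exact counterexamples. Throughout this section, $N=k=2$ and $A_1=A_2=\operatorname{diag}\big(\sqrt{t_l/(1-t_l)}\big)_{l=1,2}$. The canonical correlations are then $t_1$ and $t_2$, and the width equals the source dimension.

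**Ablation on the Penalty Weight.**

**Theorem 6.1.** Let $0\le\lambda<1$ and $0<t_2<1$. For all $t_1$ sufficiently close to $1$, a polynomial diffeomorphism of the sources attains a larger value of (3) than every linear encoder.

Together with Theorem 5.2, this shows that *linear encoders maximize the two-view objective for every spectrum and width if and only if $\lambda\ge1$*.

**Ablation on the Spectral Score.** One could replace the determinant term by $\sum_lF(\sigma_l)$. The choice $F(\sigma)=\sigma$ gives the nuclear norm, or equivalently squared-error alignment after the best orthogonal transformation.

**Theorem 6.2.** Let $F:[0,1)\to\mathbb R$ be strictly increasing, with

$$\liminf_{\sigma\uparrow1}\frac{F(\sigma)}{-\log(1-\sigma)}=0.$$

For every $t_2\in(0,1)$, there are $t_1\in(t_2,1)$ and a real-analytic map $h:\mathbb R^2\to\mathbb R^2$ preserving $\gamma_2$ such that the encoders $h(u_{\le2})$ and $h(v_{\le2})$ satisfy

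$$F(\sigma_1)+F(\sigma_2)>F(t_1)+F(t_2).$$

These encoders have zero negentropy and outperform every linear encoder. No Gaussianity penalty, however strong, can therefore make the nuclear norm identify linear factors for all spectra. A score that succeeds must diverge at least logarithmically, which is the rate of the score in (3).

## 7 Discussion and Conclusion

First-order canonical dominance is a limitation of the usual CCA objective. With a log-determinant score and a negentropy weight of at least one, two-view CCA selects the leading latent factors linearly at every width. Surplus coordinates carry no shared information. This makes the multi-view intersection filter exact at finite width, including under partial observability.

The results concern population objectives. We do not analyze optimization or entropy estimation, and we report no numerical experiments. The retained factors must be jointly Gaussian across views in some coordinates. One multi-view case remains open. If the width is below the loading ranks and different pairs prefer different subspaces, we do not know whether the pairwise sum in (3) always has a linear maximizer. Corollary 2 covers that regime through a different grouping of the views.

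## References

- R. Balestriero and Y. LeCun. LeJEPA: Provable and scalable self-supervised learning without the heuristics. arXiv:2511.08544, 2025.
- Y. Blau and T. Michaeli. Non-redundant spectral dimensionality reduction. *ECML PKDD*, 2017.
- J.-F. Cardoso. Dependence, correlation and Gaussianity in independent component analysis. *JMLR* 4, 2003.
- G. Chechik, A. Globerson, N. Tishby and Y. Weiss. Information bottleneck for Gaussian variables. *JMLR* 6, 2005.
- T. Cover and J. Thomas. *Elements of Information Theory*, 2nd ed. Wiley, 2006.
- Z. Han, S. Matthes and H. Shen. Provable affine identifiability of nonlinear CCA under latent distributional priors. *AISTATS*, 2026a. arXiv:2510.04758.
- Z. Han, S. Matthes and H. Shen. Provable subspace identification of nonlinear multi-view CCA. *UAI*, 2026b. arXiv:2602.23785.
- F. Hekland, P. A. Floor and T. A. Ramstad. Shannon–Kotel'nikov mappings in joint source-channel coding. *IEEE Trans. Commun.* 57, 2009.
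- A. Hyvärinen and P. Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. *Neural Networks* 12, 1999.
- S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- J. R. Kettenring. Canonical analysis of several sets of variables. *Biometrika* 58, 1971.
- D. Klindt, Y. LeCun and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- H. O. Lancaster. The structure of bivariate distributions. *Ann. Math. Statist.* 29, 1958.
- A. W. Marshall, I. Olkin and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.
- S. Matthes, Z. Han and H. Shen. Towards a unified framework of contrastive learning for disentangled representations. *NeurIPS*, 2023.
- L. Mirsky. Symmetric gauge functions and unitarily invariant norms. *Quart. J. Math.* 11, 1960.
- A. Painsky and N. Tishby. Gaussian lower bound for the information bottleneck limit. *JMLR* 18, 2018.
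- H. Sprekeler, T. Zito and L. Wiskott. An extension of slow feature analysis for nonlinear blind source separation. *JMLR* 15, 2014.
- J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.
- T. Wang and P. Isola. Understanding contrastive representation learning through alignment and uniformity on the hypersphere. *ICML*, 2020.
- H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 1975.
- D. Yao et al. Multi-view causal representation learning with partial observability. *ICLR*, 2024.
- R. S. Zimmermann, Y. Sharma, S. Schneider, M. Bethge and W. Brendel. Contrastive learning inverts the data generating process. *ICML*, 2021.

---

# Supplementary Material

## A Auxiliary Tools from Prior Works

**(T1) Mehler–Hermite expansion** (Lancaster, 1958; Janson, 1997). The normalized Hermite polynomials $\Psi_n$, $n\in\mathbb N_0^d$, form an orthonormal basis of $L^2(\gamma_d)$. For independent standard bivariate normal pairs with correlations $t_l$,

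$$\mathbb E[\Psi_n(u)\mid v]=t^n\Psi_n(v).$$

This implies the maximal correlation statement of Section 4.2. If $h=\sum_n\alpha_n\Psi_n$ is smooth and $h,\nabla h\in L^2(\gamma_d)$, then $\mathbb E\|\partial_lh\|^2=\sum_nn_l\|\alpha_n\|^2$.

**(T2) Entropy and estimation** (Cover and Thomas, 2006). Mutual information and relative entropy satisfy data processing. If $y$ is square-integrable with finite entropy and $I(y;w)<\infty$, then

$$H(y)-I(y;w)=H(y\mid w)\le\tfrac12\log\det\big(2\pi e\ \mathbb E\operatorname{Cov}(y\mid w)\big).$$

**(T3) Matrix inequalities.** The function $\log\det$ is concave on positive definite matrices. In particular,

$$\log\det M\ge\log\det M_0+\operatorname{tr}\big[M^{-1}(M-M_0)\big].$$

Singular values satisfy $\sum_l|\sigma_l(A)-\sigma_l(B)|\le\|A-B\|_*$ (Mirsky, 1960).

## B Proof of Lemma 1

Let $\varphi(x)=1-\mu(1-x)$. Then $\varphi(\tau_l)=t_l$, which is the claim for $|n|=1$. For $x,x'\in[0,1]$, direct expansion gives

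$$\varphi(xx')-\varphi(x)\varphi(x')=\mu(1-\mu)(1-x)(1-x')\ge0.$$

Since $\varphi\ge0$ on $[0,1]$, induction yields $t^n\le\varphi(\tau^n)$ for all $n$.

If $|n|\ge2$, write $n=e_l+n'$, where $e_l$ is a unit multi-index and $n'\ne0$. Both $\tau_l$ and $\tau^{n'}$ are at most $\tau_1$, so

$$t^n\le\varphi(\tau_l)\varphi(\tau^{n'})\le\varphi(\tau^n)-\mu t_m(1-\tau_1)^2.$$

Finally, $1-\varphi(\tau^n)=\mu(1-\tau^n)$ and $\mu(1-\tau_1)^2=(1-t_1)^2/\mu\ge(1-t_1)^2$. ∎

## C Proof of Theorem 5.1

In this proof, $u$ and $v$ stand for $u_{\le d}$ and $v_{\le d}$.

**Step 1: Separate the two views.** Expand

$$y=\sum_{n\ne0}\alpha_n\Psi_n(u)+y_\perp,\qquad y'=\sum_{n\ne0}\alpha'_n\Psi_n(v)+y'_\perp,$$

where $y_\perp=y-\mathbb E[y\mid u]$ and $y'_\perp=y'-\mathbb E[y'\mid v]$. Since $(\xi,\zeta)$ is independent of $(u,v)$, both $y_\perp$ and $y'_\perp$ have conditional mean zero given $(u,v)$. They are therefore orthogonal to all Hermite terms in both expansions.

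Fix $a\in\mathbb R^m$. Applying the maximal correlation bound conditionally on $(u,v)$ gives

$$2\,\mathbb E\big[(a^\top y_\perp)(a^\top y'_\perp)\big]\le\beta\big(\mathbb E(a^\top y_\perp)^2+\mathbb E(a^\top y'_\perp)^2\big).$$

By (T1), the mode $n$ contributes to $\operatorname{Var}(a^\top(y-y'))$ the amount

$$(a^\top\alpha_n)^2+(a^\top\alpha_n')^2-2t^n(a^\top\alpha_n)(a^\top\alpha'_n)\ge(1-t^n)\big((a^\top\alpha_n)^2+(a^\top\alpha'_n)^2\big).$$

Hence $2M\succeq P+P'$, where

$$P=\sum_{n\ne0}(1-t^n)\alpha_n\alpha_n^\top+(1-\beta)\operatorname{Cov}(y_\perp)$$

and $P'$ is defined from $y'$ in the same way.

**Step 2: Introduce the auxiliary channel.** Take $\mu$ and $\tau$ from Lemma 1. Let

$$w_l=\sqrt{\tau_l}\,u_l+\sqrt{1-\tau_l}\,G_l,\qquad l\le d,$$

with new independent standard normal variables $G_l$. We have $\mathbb E[y_\perp\mid u,w]=0$, so (T1) gives $\mathbb E[y\mid w]=\sum_{n\ne0}\sqrt{\tau^n}\,\alpha_n\Psi_n(w)$. Therefore

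$$E:=\mathbb E\operatorname{Cov}(y\mid w)=\sum_{n\ne0}(1-\tau^n)\alpha_n\alpha_n^\top+\operatorname{Cov}(y_\perp).$$

Also,

$$\operatorname{Cov}\tilde y=\sum_{|n|\ge2}\alpha_n\alpha_n^\top+\operatorname{Cov}(y_\perp).$$

Now $\kappa\le t_m(1-t_1)^2$ and $1-\beta\ge\mu+\kappa$. Comparing coefficients with Lemma 1 gives $P\succeq\mu E+\kappa\operatorname{Cov}\tilde y$. Define $E'$ analogously from $y'$. Then

$$M\succeq M_0+\frac\kappa2\big(\operatorname{Cov}\tilde y+\operatorname{Cov}\tilde y'\big),\qquad M_0=\frac{\mu E+\mu E'}2. \tag{6}$$

**Step 3: Apply data processing.** The vectors $y$ and $w$ are conditionally independent given $u$, and $\tau_l=0$ for $l\ge m$. Thus

$$I(y;w)\le I(u;w)=-\tfrac12\sum_{l\le m}\log(1-\tau_l).$$

By (T2), $E\succ0$ and

$$\log\det E\ge2H(y)-m\log(2\pi e)+\sum_{l\le m}\log(1-\tau_l).$$

The matrix $E$ is $m\times m$, and $\mu(1-\tau_l)=1-t_l$. Adding $m\log\mu$ to both sides yields

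$$\log\det(\mu E)\ge2H(y)-m\log(2\pi e)+\sum_{l\le m}\log(1-t_l). \tag{7}$$

The same bound holds for $E'$ and $y'$.

**Step 4: Combine the bounds.** By (6), $M\succeq M_0\succ0$. By concavity, $\log\det M_0$ is at least the average of the two bounds (7). Inserting (6) into the tangent inequality in (T3) proves (4). ∎

## D Proofs of Corollary 1 and Theorem 5.2

Write $\mathcal D=\mathcal D(z_i)+\mathcal D(z_j)$. If $\mathcal D=\infty$, the corollary is trivial and $J_{ij}=-\infty$. Assume from now on that $\mathcal D<\infty$. Put

$$a_l=\Lambda(t_l),\qquad b_l=\Lambda(\sigma_l),\qquad S_m=\mathcal D+\sum_{l\le m}(a_l-b_l).$$

**Step 1: Bound the partial sums.** Fix $m\le k$. Let $y$ and $y'$ be the coordinates of $z_i$ and $z_j$ along the first $m$ left and right singular vectors of $\Sigma_{ij}$. They are whitened, and

$$M=\tfrac12\operatorname{Cov}(y-y')=\operatorname{diag}(1-\sigma_1,\dots,1-\sigma_m)\preceq I.$$

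Data processing for relative entropy gives

$$H(y)+H(y')-m\log(2\pi e)=-\mathcal D(y)-\mathcal D(y')\ge-\mathcal D.$$

Apply Theorem 5.1 to the first $m$ canonical pairs, with $(\xi,\zeta)=(u_{>m},v_{>m})$ and $\beta=t_{m+1}$. This gives $S_m\ge0$, which is Corollary 1.

For $m=q$, apply the theorem instead to the first $d$ pairs, with $\beta=t_{d+1}$. Since $M^{-1}\succeq I$,

$$S_q\ge\frac\kappa2\big(\mathbb E\|\tilde y\|^2+\mathbb E\|\tilde y'\|^2\big),\qquad\kappa=(t_q-t_{d+1})(1-t_1)^2>0. \tag{8}$$

**Step 2: Express the optimality gap.** We use the usual summation-by-parts argument for weak majorization (Marshall et al., 2011). Define $\psi$ by $\psi(\Lambda(\sigma))=-\log(1-\sigma^2)$. At the point $\Lambda(\sigma)$,

$$\psi'=\frac{2\sigma}{1+\sigma},\qquad\psi''=\frac{2(1-\sigma)}{(1+\sigma)^2}.$$

All $a_l$ and $b_l$ lie in $[0,a_1]$. On this interval, $\psi''\ge(1-t_1)/2$ and $1-\psi'\ge(1-t_1)/2$. Set

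$$\pi_l=\int_0^1\psi'\big(xa_l+(1-x)b_l\big)\,dx\quad(l\le k),\qquad\pi_{k+1}=0.$$

The sequences $a_l$ and $b_l$ are nonincreasing, so $\pi_1\ge\dots\ge\pi_{k+1}$. Also $\psi(a_l)-\psi(b_l)=\pi_l(a_l-b_l)$. Since $\lambda\ge1$,

$$J^\star-J_{ij}\ \ge\ \sum_{l\le k}\pi_l(a_l-b_l)+\mathcal D\ =\ \sum_{m\le k}(\pi_m-\pi_{m+1})S_m+(1-\pi_1)\mathcal D. \tag{9}$$

Every term on the right is nonnegative. The encoders $u_{\le k}$ and $v_{\le k}$ attain $J^\star$, which proves part 1. The last term of (9) gives $\mathcal D\le2\delta/(1-t_1)$.

**Step 3: Bound the nonlinear part.** If $q<k$, then $a_{q+1}=0$. The arguments of $\psi'$ in $\pi_q$ and $\pi_{q+1}$ then differ by at least $xa_q$. If $q=k$, then $\pi_{q+1}=0=\psi'(0)$, and the argument in $\pi_q$ is at least $xa_q$. In both cases,

$$\pi_q-\pi_{q+1}\ge\frac{1-t_1}2\int_0^1xa_q\,dx\ge\frac{t_q(1-t_1)}4.$$

Together with (8) and (9), this gives

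$$\mathbb E\|\tilde y\|^2+\mathbb E\|\tilde y'\|^2\le C\delta/2.$$

**Step 4: Pass to orthonormal rows.** Here $y=L_iz_i$. The matrix $B=\operatorname{Cov}(y,u_{\le d})$ has singular values $c_1,\dots,c_q\in[0,1]$, and $\mathbb E\|\tilde y\|^2=\sum_l(1-c_l^2)$. Obtain $O_i$ by replacing these singular values by $1$ in a singular value decomposition of $B$. Then

$$\mathbb E\|y-O_iu_{\le d}\|^2=2\sum_l(1-c_l)\le2\,\mathbb E\|\tilde y\|^2.$$

The same argument for $y'$ proves (5).

**Step 5: Describe the maximizers.** If $\delta=0$, then $z_i\sim\gamma_k$ and $L_iz_i=O_iu_{\le d}$ almost surely. For $k\le r$, the matrix $L_i$ is orthogonal, which gives the first claim of part 3.

For $k>r$, we have $q=d=r$. Complete the rows of $O_i^\top L_i$ to an orthogonal matrix. This matrix maps $z_i$ to a standard Gaussian vector $(u_{\le r},\nu_i)$, so the conditional law of $\nu_i$ given $u_{\le r}$ is $\gamma_{k-r}$. Now $\nu_i$ is a function of $(u_{\le r},u_{>r})$, and $u_{>r}$ is independent of $(u_{\le r},v)$. Conditioning further on $v$ therefore leaves this law unchanged. ∎

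## E Proofs of Theorem 5.3 and Corollary 2

**Step 1: Attain all pairwise optima at once.** Each $\mathcal U_{i|j}$ lies in the column space of $(A_iA_i^\top+I)^{-1/2}A_i$, so $\dim\mathcal V_i\le k$. Let $p_i=V_i^\top\bar s_i$, and pad it with seed coordinates to width $k$. These encoders are standard Gaussian.

The column and row spaces of $R_{ij}$ lie in $\mathcal V_i$ and $\mathcal V_j$. Hence $V_i^\top R_{ij}V_j$ has the same nonzero singular values as $R_{ij}$, and these encoders attain the maximum of every $J_{ij}$. For a pair with $R_{ij}=0$, the views are independent. The maximum is then zero, and it is attained exactly when both negentropies vanish. It follows that every maximizer of $J$ maximizes every $J_{ij}$.

**Step 2: Identify each representation.** At a maximizer, $z_i\sim\gamma_k$. By Theorem 5.2, the linear span of its coordinates contains $a^\top\bar s_i$ for all $a\in\mathcal U_{i|j}$ and all $j\ne i$. It therefore contains the coordinates of $p_i$, which are orthonormal in $L^2$. Completing them to an orthonormal basis gives $z_i=Q_i(p_i,\nu_i)$, where $(p_i,\nu_i)$ is standard Gaussian.

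The projection of $\bar s_i$ onto $\mathcal V_i^\perp$ is uncorrelated with $p_i$ and with every other source. By joint Gaussianity, this projection and $\omega_i$ are together independent of $p_i$, the other sources and their seeds. The conditioning argument in Step 5 of Appendix D now proves part 1.

**Step 3: Compute the intersection.** Let $B_i$ consist of the first $\dim\mathcal V_i$ columns of $Q_i$. By part 1,

$$\Sigma_{ij}=B_iV_i^\top R_{ij}V_jB_j^\top.$$

This proves part 2 and shows that $\operatorname{col}(\Sigma_{ij})=B_iV_i^\top\mathcal U_{i|j}$. The map $B_iV_i^\top$ is an isometry on $\mathcal V_i$, so it preserves intersections of subspaces of $\mathcal V_i$. Thus $L_i=O_i(B_iV_i^\top U_i^{\rm mv})^\top$ for an orthogonal matrix $O_i$. Since $B_i^\top z_i=V_i^\top\bar s_i$, part 3 follows. ∎

For Corollary 2, note that $x_{-i}$ is itself a view of the form (2). Its loading matrix is the stack of the $A_j$, and its mixing map is the product of the $g_j$. The column space of $\operatorname{Cov}(\bar s_i,s_{-i})$ is $\mathcal V_i$. Theorem 5.2 therefore applies with $r=\dim\mathcal V_i$. ∎

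## F Proofs of Corollaries 3 and 4

**Corollary 3.** Realize optimal $W_2$ couplings using fresh private randomness, which can be merged into the seeds. This gives standard Gaussian encoders $z_i',z_j'$ within $L^2$-distance $\eta$ of $z_i,z_j$.

Since $\|\mathbb E[ab^\top]\|_*\le\|a\|_{L^2}\|b\|_{L^2}$, the cross-covariance changes by at most $2\sqrt k\,\eta$ in nuclear norm. The function $-\log(1-\sigma^2)$ is $(1-t_1)^{-1}$-Lipschitz on $[0,t_1]$. By (T3), the optimality gap of $(z_i',z_j')$ is at most $\delta_0+2\sqrt k\,\eta/(1-t_1)$. Apply (5) to this pair and use the triangle inequality. ∎

**Corollary 4.** We may assume that both entropies are finite, since otherwise the loss is $+\infty$. Apply Theorem 5.1 to the centered encoders, with $m=d=k$ and $\beta=t_{k+1}$. Since $\mathbb E\|z_i-z_j\|^2\ge2\operatorname{tr}M$, the loss is at least

$$2\operatorname{tr}M-\theta\log\det M+\theta\sum_{l\le k}\log(1-t_l)-\theta k\log(2\pi e)$$

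plus $\theta$ times the trace remainder in (4). The displayed expression is minimized at $M=\frac\theta2I$. Its minimum is attained by the encoders with coordinates $c_lu_l$ and $c_lv_l$, where $c_l^2=\theta/(2(1-t_l))$.

The remainder must therefore vanish at every minimizer. As $\kappa>0$, both encoders are affine in the first $k$ canonical coordinates. Finite entropy forces these affine maps to be invertible. ∎

## G Proof of Theorem 6.1

Apply to both views the map

$$h(u_1,u_2)=\Big(u_1,\ \sqrt{t_1}\,\frac{u_1^2-1}{\sqrt2}+\sqrt{1-t_1}\,u_2\Big).$$

It is a whitened polynomial diffeomorphism with constant Jacobian $\sqrt{1-t_1}$. Each representation therefore has negentropy $\Lambda(t_1)/2$.

By (T1), the cross-covariance is $\operatorname{diag}(t_1,\sigma)$ with $\sigma=t_1^3+(1-t_1)t_2$. Hence $1-\sigma^2\le1-t_1^6\le6(1-t_1)$, and

$$J_{12}-J^\star\ge(1-\lambda)\Lambda(t_1)-\log6+\log(1-t_2^2).$$

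The right side tends to infinity as $t_1\uparrow1$. Whitened linear encoders are Gaussian, so their value does not depend on $\lambda$, and Theorem 5.2 bounds it by $J^\star$. ∎

## H Proof of Theorem 6.2

The construction is a measure-preserving variant of the spiral maps used in analog source–channel coding (Hekland et al., 2009).

**Lemma 2 (Gaussian Spiral).** Let $x=\Lambda(t_1)-\Lambda(t_2)>0$. There is a real-analytic map $h$ preserving $\gamma_2$ such that the encoders $h(u_{\le2})$ and $h(v_{\le2})$ satisfy

$$\Lambda(\sigma_1)\ge\Lambda(\sigma_2)\ge\Lambda(t_2)+\frac x2-\log\big(28(1+x)\big).$$

*Proof.* **Step 1: Construct the map.** Put $\eta=e^{-x/4}$ and $K=\sqrt{1+x}$. The variables

$$y=\sqrt{1-\eta^2}\,u_1+\eta u_2,\qquad y'=-\eta u_1+\sqrt{1-\eta^2}\,u_2$$

are independent and standard normal. Define

$$\chi(\vartheta)=2\sum_{n\ge1}\frac{e^{-n^2K^2/2}}n\sin(n\vartheta).$$

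The density of $Ky'$ modulo $2\pi$ is $(1+\chi')/(2\pi)$. Hence $Ky'+\chi(Ky')$ is uniform modulo $2\pi$. It follows that

$$\Theta:=\frac K\eta u_1-\chi(Ky')=\frac{K\sqrt{1-\eta^2}}\eta\,y-\big(Ky'+\chi(Ky')\big),$$

taken modulo $2\pi$, is uniform and independent of $y$.

Let $\bar\Phi$ be the standard normal tail function, and put $\rho(y)=\sqrt{-2\log\bar\Phi(y)}$. Then $\rho(y)^2$ has the $\chi^2$ distribution with two degrees of freedom. The real-analytic map

$$h=\rho(y)\,(\cos\Theta,\sin\Theta)$$

therefore preserves $\gamma_2$.

**Step 2: Bound its derivatives.** For $G$ standard normal and fixed $y$, let $a=\mathbb E[G\mid G>y]>0$. Then $\rho'(y)=a/\rho(y)$. Jensen's inequality gives

$$e^{a^2}\le\mathbb E[e^{aG}\mid G>y]\le e^{a^2/2}/\bar\Phi(y),$$

so $0<\rho'\le1$. Since $K\ge1$ and $e^{-K^2/2}=e^{-1/2}\eta^2$,

$$|\chi'|\le2e^{-K^2/2}\sum_{n\ge1}e^{-(n^2-1)/2}\le2\eta^2.$$

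Thus $|\partial_1\Theta|\le3K/\eta$ and $|\partial_2\Theta|\le2K\eta$. Using $\mathbb E\rho(y)^2=2$, we get

$$\mathbb E\|\partial_1h\|^2\le1+18K^2\eta^{-2}\le19K^2\eta^{-2},\qquad\mathbb E\|\partial_2h\|^2\le\eta^2+8K^2\eta^2\le9K^2\eta^2.$$

**Step 3: Bound the correlations.** Write $h=\sum_n\alpha_n\Psi_n$. The cross-covariance $\Sigma=\sum_nt^n\alpha_n\alpha_n^\top$ satisfies $0\preceq\Sigma\preceq I$. Use $1-t^n\le\sum_ln_l(1-t_l)$, the identity $1-t_1=(1-t_2)\eta^4$ and (T1). This gives

$$1-\sigma_2\le\operatorname{tr}(I-\Sigma)\le\sum_{l=1}^2(1-t_l)\,\mathbb E\|\partial_lh\|^2\le28K^2(1-t_2)\eta^2.$$

Taking logarithms proves the lemma. ∎

*Proof of the theorem.* Fix $t_2$, and define

$$\Gamma(x)=F\big(\Lambda^{-1}(\Lambda(t_2)+x)\big)-F(t_2),\qquad x\ge0.$$

This function is increasing, and it is positive for $x>0$. Suppose that the map of Lemma 2 gives $F(\sigma_1)+F(\sigma_2)\le F(t_1)+F(t_2)$ for every $t_1\in(t_2,1)$. Then

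$$\Gamma(x)\ge2\,\Gamma\Big(\frac x2-\log\big(28(1+x)\big)\Big)$$

whenever the argument on the right is nonnegative.

Let $x_n=2^n-4n$. For $n\ge5$, we have $x_n\ge12$ and

$$\log\big(28(1+x_{n+1})\big)\le\log28+(n+1)\log2\le2n-2=\frac{x_{n+1}}2-x_n.$$

Hence $\Gamma(x_{n+1})\ge2\Gamma(x_n)$, and so $\Gamma(2^n)\ge\Gamma(x_n)\ge2^{n-5}\Gamma(12)$. By monotonicity, $\Gamma(x)\ge x\,\Gamma(12)/64$ for all $x\ge32$. This gives $\liminf_{\sigma\uparrow1}F(\sigma)/\Lambda(\sigma)>0$, contrary to the hypothesis. ∎
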